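\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\title{Threshold Policies Minimise Entropy in Hidden Markov Models\\ with Two Observation Processes and Positive Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A two-state Markov chain is watched through one of two observation processes, chosen afresh at each step. Each process sometimes reveals one of the states and is otherwise silent. Following Moran and Suvorova, Zhao conjectured that a threshold policy minimises the long-run entropy of the information state. We prove this for every positively autocorrelated chain and all detection probabilities, for average and discounted cost, and give an explicit rule for the optimal policy. We also prove Zhao's conjecture that the greedy policy is a threshold policy, and show that threshold optimality can fail once one process has false alarms.

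\section{Introduction}
An observer who can use only one sensor at a time must decide which one will keep it best informed in the long run. Zhao \cite{zhao} studied the smallest model in which this is a real choice. There are two hidden states, which persist with probabilities $a$ and $b$, and each state has a sensor that can detect it but may overlook it. The cost is the limiting expected entropy of the posterior distribution. Computations at 152000 parameter values led him to conjecture that no policy beats the best threshold policy.

We prove the following.
\begin{itemize}
\item If $a+b>1$, then a threshold policy is optimal among all history-dependent policies, for average cost and for every discount factor (Theorem \ref{thm:main}). It looks for state 0 when the probability of state 0 is low, and for state 1 when that probability is high.
\item Among threshold policies of this orientation, every local optimum is optimal among all policies. This gives a stopping rule which identifies the optimum.
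\item For any two-state chain and any two binary observation processes, the greedy policy is a threshold policy (Proposition \ref{prop:greedy}).
\item There are a chain with $a+b>1$ and two binary observation processes for which the optimal cost is strictly below the infimum over threshold policies (Theorem \ref{thm:counter}).
\end{itemize}
We do not settle threshold optimality when $a+b<1$.

\subsection{Motivation}
The condition $a+b>1$ holds for every chain obtained by sampling a two-state continuous-time chain. It is therefore the relevant case when a target or a fading channel changes state at constant rates and is monitored at regular intervals.

Two features make the problem difficult. Neither sensor is a noisy version of the other, and entropy is neither linear nor monotone in the information state. Moreover, the value function has a corner at each preimage of the threshold. A policy might exploit these corners by using the apparently wrong sensor once, so as to reach the threshold at a more favourable moment.

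Our proof writes second derivatives of entropy as integrals over \emph{signed} information states. On these, entropy is replaced by a piecewise linear function, and the two sensors can be compared directly. This controls the second and third derivatives of the gain from changing sensors. A discrete convexity inequality then shows that the corners are too small to exploit.

\subsection{Past Work}
Evans and Krishnamurthy \cite{evans} formulated hidden Markov sensor scheduling as a dynamic program, and Rezaeian, Vo and Evans \cite{rve} studied the long-run entropy criterion. Krishnamurthy and Djonin \cite{djonin} obtained threshold policies under monotonicity and submodularity assumptions. When one sensor dominates the other in the Blackwell order, there are also myopic bounds on the optimal policy \cite{krish}. The sensors considered here are not ordered in this way.

The closest work is \cite{zhao}, which attributes the threshold conjecture to unpublished work of Moran and Suvorova. Its Conjecture 3.10 is the precise statement for the present model, and its Conjecture 3.12 concerns the greedy policy. Its only analytic optimality result treats the symmetric case $a=b>\frac12$ with equally good sensors.

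The same observation model occurs in the search for a moving target, where one minimises the expected cost of the first detection. Ross's threshold conjecture for that problem was partly proved by MacPhee and Jordan \cite{macphee} and recently completed by Li \cite{li}. We borrow the use of unnormalised probability vectors from this literature. Li's argument uses the fact that a fixed sequence of searches has a cost affine in the prior, which fails for entropy.

Che and Mierendorff \cite{che} solved a continuous-time problem with the same two kinds of evidence, a constant hidden state and a terminal decision. Their ``own-biased learning'' is the behaviour of our optimal policy. In their model the opposite behaviour can be optimal at moderate beliefs, so the choice of objective matters.

Among our tools, Lemma \ref{lem:integral} is a commutative instance of integral formulas for derivatives of entropy, such as those of Frenkel \cite{frenkel}. The counting of sign changes is in the tradition of total positivity \cite{karlin}, and Lemma \ref{lem:verify} is the usual verification argument of dynamic programming. We prove the forms that we need.

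\section{Analytic Results}
\subsection{Definitions}

\begin{definition}
The \textbf{Special Case} \cite[Section 2.3]{zhao} is the hidden Markov model on $\{0,1\}$ with transition and observation matrices
\[
T=\begin{bmatrix}a&1-a\\1-b&b\end{bmatrix},\qquad
M^{(0)}=\begin{bmatrix}1&0\\p&1-p\end{bmatrix},\qquad
M^{(1)}=\begin{bmatrix}1-q&q\\0&1\end{bmatrix},
\]
where $a,b,p,q\in(0,1)$. Process 0 reveals state 1 with probability $1-p$, and process 1 reveals state 0 with probability $1-q$. We call such an observation a \textbf{Detection}. The stationary distribution of $T$ is $\pi=(\pi_0,\pi_1)$.
\end{definition}

Until Section \ref{sec:general} we assume that $\det T=a+b-1>0$. Exchanging the names of the two states and of the two processes preserves this class of models. We call this operation the \emph{mirror symmetry}.

\begin{definition}
The \textbf{Information State} $Z_t$ is the posterior distribution of the state at time $t$. We write it as a row vector $(z,1-z)$, or simply as $z$, and write $H$ for its entropy. The initial value $Z_0$ is arbitrary.

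A \textbf{General Policy} chooses the process $I_{t+1}$ from the history up to time $t$, possibly at random. A \textbf{Threshold Policy} has $I_{t+1}=g(Z_t)$, where $g^{-1}\{0\}$ and $g^{-1}\{1\}$ are intervals. The costs of a policy are
\[
J_\beta=\sum_{t\ge0}\beta^t\,\E H(Z_t)\quad(0<\beta<1),\qquad
H_\infty=\limsup_{N\to\infty}\frac1N\sum_{t<N}\E H(Z_t).
\]
\end{definition}

Thus $H_\infty$ is the limiting expected entropy whenever that limit exists. We fix $\beta\in(0,1]$, with $\beta=1$ standing for $H_\infty$.

We work with non-negative row vectors $x=(u,v)$, and put $|x|=u+v$, $e_0=(1,0)$ and $e_1=(0,1)$. We write $x\preceq x'$ when $u/v\le u'/v'$. ``Homogeneous'' means positively homogeneous of degree one. The homogeneous extension of entropy is
\[
h(u,v)=-u\log u-v\log v+(u+v)\log(u+v).
\]
Let
\[
D_0=\operatorname{diag}(1,p),\qquad D_1=\operatorname{diag}(q,1),\qquad B_i=\beta D_iT.
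\]
The prediction $x=Z_tT$ lies in the cone $\cK=\{x:e_1T\preceq x\preceq e_0T\}$. Under process $i$, the next information state is $xD_i/|xD_i|$ with probability $|xD_i|$, and is $e_{1-i}$ otherwise.

The matrices $B_i$ have positive entries and positive determinant. Hence they preserve $\preceq$, and $xB_i$ lies between $x$ and the left Perron eigenvector $\xi_i$ of $B_i$. Also $xB_1\preceq xB_0$, strictly when $x$ is positive, and
\[
e_1T\prec\xi_1\prec\xi_0\prec e_0T.
\]

Subtracting a suitable linear function from the cost lets us treat a detection as the end of the problem.

\begin{lemma}\label{lem:verify}
Let $\ell$ be linear and $c=h-\ell$. Let $V$ be continuous and homogeneous on $\cK$, and put $W(y)=c(y)+V(\beta yT)$. Suppose that
\begin{equation}\label{eq:bellman}
W(e_0)=W(e_1)=0,\qquad V(x)=\min_iW(xD_i)\quad(x\in\cK).
\end{equation}
Let $g^*$ choose a minimising $i$ at $x=Z_tT$. If $\beta<1$, then $g^*$ minimises $J_\beta$ among general policies. If $\beta=1$, then $g^*$ has $H_\infty=\ell(\pi)$, and it minimises $\sum_{t<N}\E H(Z_t)$ up to an additive constant independent of $N$.
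\end{lemma}
\begin{proof}
Put $\bar\ell=0$ if $\beta<1$ and $\bar\ell=\ell(\pi)$ if $\beta=1$. In either case there is a linear $\ell^*$ with $\ell(y)=\bar\ell|y|+\ell^*(y)-\beta\ell^*(yT)$. Let $F=W+\ell^*$. Since $W$ vanishes at detections, the conditional mean of $F(Z_{t+1})$ given the past and $I_{t+1}=i$ is $W(Z_tTD_i)+\ell^*(Z_tT)$. Therefore
\[
F(Z_t)+\bar\ell\le H(Z_t)+\beta\,\E\big[F(Z_{t+1})\,\big|\,\text{past},\,I_{t+1}\big],
\]
with equality under $g^*$. Multiply by $\beta^t$, take expectations and sum, using the boundedness of $F$.
\end{proof}

\begin{definition}
Given $\ell$, and with $c=h-\ell$, let
\begin{align}
f_i(x)&=\sum_{t\ge0}c(xB_i^tD_i),\qquad \Delta=f_0-f_1,\nonumber\\
\psi(x)&=\Delta(xB_0)-\Delta(x)=f_1(x)-c(xD_0)-f_1(xB_0).\label{eq:psi}
\end{align}
\end{definition}

The series converge geometrically. Here $f_i$ is the cost of using process $i$ until a detection, and $\psi$ is the saving from using process 0 once before reverting to process 1.

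\subsection{Curvature}\label{sec:curvature}
This section concerns second derivatives, so the choice of $\ell$ plays no role.

Write the eigenvalues of $B_0$ as $\mu$ and $\mu\rho$, where $0<\mu<\beta$ and $0<\rho<1$. Scale the corresponding left eigenvectors $\xi_0$ and $r$ so that $e_0=\xi_0+r$. Then $r$ is a positive multiple of $(\lambda_*,-1)$ for some $\lambda_*>0$. Summing the coordinates in $rB_0=\mu\rho r$ gives $(\beta-\mu\rho)(\lambda_*-p)=\mu\rho(p-1)$, so
\begin{equation}\label{eq:lambdastar}
\lambda_*<p.
\end{equation}
We parametrise directions by $x(\zeta)=\xi_0+\zeta r$ for $\zeta\in[\zeta_-,1]$, where $x(\zeta_-)$ is a multiple of $e_1$. We abbreviate $\Delta(x(\zeta))$ to $\Delta(\zeta)$, and similarly for other functions. Then
\[
x(\zeta)B_0=\mu\,x(\rho\zeta),\qquad \psi(\zeta)=\mu\Delta(\rho\zeta)-\Delta(\zeta).
\]
The cone $\cK$ corresponds to an interval $[\tau,\rho]$, with $\zeta_-<\tau<0$.

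For any real vector define $m(u,v)=\frac12\big(|u|+|v|-|u+v|\big)$. This equals $\min(|u|,|v|)$ if $uv<0$, and is zero otherwise.

\begin{lemma}\label{lem:integral}
If $\xi$ and $\xi+\zeta\eta$ are positive vectors, then
\[
\frac{d^2}{d\zeta^2}h(\xi+\zeta\eta)=-2\int_\R\frac{m(\eta+\omega\xi)}{(1-\omega\zeta)^3}\,d\omega.
\]
\end{lemma}
\begin{proof}
Let $L_1,L_2,L_3$ be the forms $u,v,u+v$, with signs $\epsilon_j=1,1,-1$. Put $\omega_j=-L_j(\eta)/L_j(\xi)$. The function $\omega\mapsto m(\eta+\omega\xi)$ is supported between $\omega_1$ and $\omega_2$, where $1-\omega\zeta>0$. Its second derivative consists of point masses $\epsilon_jL_j(\xi)$ at the $\omega_j$. Since $2(1-\omega\zeta)^{-3}$ is the second derivative in $\omega$ of $\omega^2/(1-\omega\zeta)$, two integrations by parts turn the right hand side into
\[
-\sum_j\epsilon_jL_j(\xi)\frac{\omega_j^2}{1-\omega_j\zeta}=-\sum_j\epsilon_j\frac{L_j(\eta)^2}{L_j(\xi+\zeta\eta)}.
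\]
This is the left hand side.
\end{proof}

Define $E_i(\eta)=\sum_{t\ge0}m(\eta B_i^tD_i)$ and $E=E_0-E_1$, and put $\widehat E(\omega)=E(r+\omega\xi_0)$. These series converge geometrically, so Lemma \ref{lem:integral} may be applied term by term:
\begin{equation}\label{eq:Dpp}
\Delta''(\zeta)=-2\int\frac{\widehat E(\omega)}{(1-\omega\zeta)^3}\,d\omega\qquad(\zeta_-<\zeta<1).
\end{equation}
Only $\omega\in(1/\zeta_-,1)$ contributes. There $r+\omega\xi_0$ is a positive multiple of $(\lambda,-1)$, where $\lambda$ increases from 0 to $\infty$ with $\omega$, and $\omega=0$ corresponds to $\lambda_*$.

\begin{lemma}\label{lem:sign}
\emph{(i)} On the set $\{(u,-v):0<qu\le v\}$, the function $E_1$ is non-decreasing for the coordinatewise order.

\emph{(ii)} There is $\lambda_c\in(0,\infty)$ such that $E(\lambda,-1)\ge0$ for $0<\lambda\le\lambda_c$ and $E(\lambda,-1)\le0$ for $\lambda\ge\lambda_c$. The latter inequality is strict for large $\lambda$.
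\end{lemma}
\begin{proof}
Let $\eta=(\lambda,-1)$, and let $A$ be a product of the matrices $\beta T$, $D_0$ and $D_1$. Then $\eta A=(u,-v)$, where $u=\lambda A_{00}-A_{10}$ is increasing in $\lambda$ and $v=A_{11}-\lambda A_{01}$ is non-increasing. Since $A_{01}u+A_{00}v=\det A>0$, at least one of $u$ and $v$ is positive. It follows that $m(\eta A)=\min(u,v)_+$. It also follows that further multiplication by $D_0$ preserves the inequality $u\ge v$, while $D_1$ preserves each of $u\le v$ and $u<v$. Multiplication by $T$ preserves $u-v$.

Write $\eta B_i^tD_i=(u^i_t,-v^i_t)$. If $q\lambda\le1$, then $u_t^1\le v_t^1$ for all $t$, so $E_1(\eta)=\sum_t(u^1_t)_+$. The matrices are non-negative, so this proves (i).

Now let $\lambda\ge1$. Then $u^0_t\ge v_t^0$ for all $t$, and
\[
E(\eta)=\sum_t(P_t-Q_t),\qquad P_t=(v_t^0)_+,\qquad Q_t=\min(u_t^1,v_t^1)_+.
\]
We claim that
\begin{equation}\label{eq:compare}
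v_t^0>0\quad\Longrightarrow\quad v_s^0>0\text{ for all }s\le t,\quad\text{and}\quad v_t^1\ge v_t^0.
\end{equation}
The first conclusion holds because a non-negative vector stays non-negative. Thus $\eta B_0^s$ has signs $(+,-)$ for $s\le t$, and induction gives $\eta B_1^sD_1\le\eta B_0^sD_1\le\eta B_0^sD_0$ coordinatewise. This proves the second.

Let $\nu_t^i\in(0,\infty]$ be the root of the affine function $\lambda\mapsto v_t^i$. By (\ref{eq:compare}), whenever $\nu_t^0>1$ we have $\nu_s^0\ge\nu_t^0$ for $s\le t$, and $\nu_t^1\ge\nu_t^0$.

Suppose that $E(\lambda,-1)=0$ at some $\lambda\ge1$. We show that $E(\lambda',-1)\le0$ for all $\lambda'>\lambda$ close enough to $\lambda$. Primes denote values at $\lambda'$. We have $P_t'=(1-\epsilon_t)P_t$, where
\[
\epsilon_t=\min\Big\{1,\frac{\lambda'-\lambda}{\nu_t^0-\lambda}\Big\}\quad\text{if }\nu_t^0>\lambda,\qquad\epsilon_t=1\quad\text{otherwise}.
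\]
The sequence $\epsilon_t$ is non-decreasing.

Let $K$ be the first $t$ with $u_t^1<v_t^1$. For $t<K$ we have $Q_t=(v_t^1)_+\ge P_t$, and the comparison of roots gives $Q_t'\ge(1-\epsilon_t)Q_t$. If $K$ were infinite, then $Q_0=1>p=P_0$ would force $E(\lambda,-1)<0$. So $K$ is finite, and the inequality $u_K^1<v_K^1$ persists for $\lambda'$ close to $\lambda$. For $t\ge K$ we then have $Q_t=(u_t^1)_+$ at both parameters, so $Q_t'\ge Q_t$. Consequently
\[
E(\lambda',-1)\le\sum_{t<K}\epsilon_t(Q_t-P_t)-\sum_{t\ge K}\epsilon_tP_t
\le\epsilon_K\Big(\sum_{t<K}Q_t-\sum_tP_t\Big)\le0,
\]
where the last step uses $\sum_tP_t=\sum_tQ_t$.

By continuity, on $[1,\infty)$ a non-positive value of $E(\cdot,-1)$ is never followed by a positive one. By mirror symmetry, on $(0,1]$ a negative value is never followed by a non-negative one. So on $(0,\infty)$ a negative value is never followed by a positive one. Finally, only $t=0$ contributes for extreme $\lambda$. This gives $E(\lambda,-1)=(1-q)\lambda>0$ for small $\lambda$, and $E(\lambda,-1)=p-1<0$ for large $\lambda$.
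\end{proof}

Let $\omega_c$ correspond to $\lambda_c$.

\begin{proposition}\label{prop:Delta}
For some $\zeta_c\in[\zeta_-,1]$, we have $\Delta''<0$ on $(\zeta_-,\zeta_c)$ and $\Delta''>0$ on $(\zeta_c,1)$.
\end{proposition}
\begin{proof}
The derivative in $\zeta$ of $(1-\omega_c\zeta)/(1-\omega\zeta)$ has the sign of $\omega-\omega_c$. By (\ref{eq:Dpp}) and Lemma \ref{lem:sign}(ii), $(1-\omega_c\zeta)^3\Delta''(\zeta)$ is strictly increasing.
\end{proof}

For $\psi$ we need a statement only on the side $x\succeq\xi_0$, but it must include information about the third derivative.

\begin{proposition}\label{prop:psi}
If $\psi''(\zeta_0)\le0$ for some $\zeta_0\in[0,1)$, then $\psi''$ is strictly decreasing on $[\zeta_0,1)$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:integral} gives $\psi''(\zeta)=2\int G(\omega)(1-\omega\zeta)^{-3}d\omega$, where $G(\omega)=E(\eta)-E(\eta B_0)$ and $\eta=r+\omega\xi_0$. We use different expressions for $G$ on the two sides of $\omega=0$.

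The identities $E_i(\eta)=m(\eta D_i)+E_i(\eta B_i)$ give
\[
G(\omega)=E_1(\eta D_0D_1^{-1})-E_1(\eta).
\]
For $1/\zeta_-<\omega\le0$ this is a positive multiple of $E_1(\lambda/q,-p)-E_1(\lambda,-1)$, with $\lambda<p$ by (\ref{eq:lambdastar}). It is non-negative by Lemma \ref{lem:sign}(i). Hence the contribution $\Theta(\zeta)$ of $\omega\le0$ to $\psi''$ is non-negative and non-increasing on $[0,1)$.

For $\omega>0$ we use $G(\omega)=\widehat E(\omega)-\mu\rho\widehat E(\omega/\rho)$ and expand the kernel. Since $\widehat E$ vanishes on $[1,\infty)$, we obtain
\[
\psi''(\zeta)=\Theta(\zeta)+\sum_{k\ge0}(k+1)(k+2)(1-\mu\rho^{k+2})\,s_k\zeta^k,\qquad s_k=\int_0^1\omega^k\widehat E(\omega)\,d\omega.
\]
Lemma \ref{lem:sign}(ii) gives $s_{k+1}<\max(\omega_c,0)s_k$. So once some $s_k$ is non-positive, all later ones are negative.

If $s_1\le0$, then $\psi''$ is strictly decreasing on $[0,1)$. Otherwise $s_0,s_1>0$. The hypothesis then forces $\zeta_0>0$, and there is a last $N$ with $s_N>0$. The function $\zeta^{-N}\psi''(\zeta)$ is strictly decreasing on $(0,1)$, and so is non-positive on $[\zeta_0,1)$. Its product with $\zeta^N$ is therefore strictly decreasing there.
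\end{proof}

In particular, on $[0,1]$ the function $\psi$ is strictly convex and then strictly concave, with either part possibly empty. On the concave part, $\psi'$ is also concave.

\subsection{Sums Along Orbits}
We now prove the inequality which controls the corners of the value function. This section is independent of the model.

\begin{lemma}\label{lem:half}
Let $0<w\le1$ and $n\ge1$. Let $F$ be concave and non-decreasing on $[-\frac12,\infty)$, with $\sum_{k=0}^{n-1}w^kF(k)\le0$. Then
\[
\sum_{k=0}^{n}w^kF(k-\tfrac12)\le\sum_{k=0}^{n-1}w^kF(k).
\]
\end{lemma}
\begin{proof}
Indices below run over $0,\dots,n-1$. The increments $d_k=F(k+\frac12)-F(k-\frac12)$ are non-negative and non-increasing. Concavity gives
\[
F(k)-F(k-\tfrac12)\ge\tfrac12d_k,\qquad F(n-\tfrac12)-F(k)\le\tfrac12d_k+\sum_{i>k}d_i.
\]
Average the second inequality with weights $P_k=w^k/\sum_iw^i$. By the hypothesis, $F(n-\frac12)\le\sum_ic_id_i$, where $c_i=\frac12P_i+\sum_{k<i}P_k$. The $c_i$ increase and $\sum_iP_ic_i=\frac12$. Chebyshev's sum inequality now gives
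\[
w^nF(n-\tfrac12)\le\sum_iw^ic_id_i\le\tfrac12\sum_iw^id_i\le\sum_iw^i\big(F(i)-F(i-\tfrac12)\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:orbit}
Let $\mu,\rho,\theta\in(0,1)$. Let $\varphi$ be integrable on $[0,1)$, zero on $[0,\theta)$ and continuous on $[\theta,1)$. Suppose that, for some $\kappa\in[\theta,1]$, it is non-decreasing up to and including $\kappa$, and is non-increasing and concave on $[\kappa,1)$. Put
\[
\chi(\zeta)=\int_0^\zeta\varphi,\qquad U(\zeta)=\sum_{k\ge0}\mu^k\chi(\rho^k\zeta).
\]
Let $\Lambda$ be affine and positive on $[0,1]$. If $U(1)=\alpha U(\rho)$ and $\Lambda(1)=\alpha\Lambda(\rho)$ for some $\alpha\in(0,\mu]$, then $U/\Lambda$ is non-negative and non-decreasing on $[0,\rho]$.
\end{proposition}
\begin{proof}
Let $w=\mu\rho$ and $S(\zeta)=\sum_kw^k\varphi(\rho^k\zeta)$. Then $U$ is continuous, and $U'=S$ outside a finite set. Fix $\zeta\in(0,\rho)$, and let $L$ be the line through $(\zeta,U(\zeta))$ with slope $S(\zeta)$. We will prove
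\begin{equation}\label{eq:tangent}
L(1)\ge\alpha L(\rho).
\end{equation}

Suppose first that $S(\zeta)<0$. Since $\varphi\ge0$ up to $\kappa$, we have $\zeta>\kappa$. Let $n\ge1$ be the number of $k\ge0$ with $\rho^k\zeta>\kappa$. The function $\widehat\varphi(s)=\varphi(\max(s,\kappa))$ is concave, non-increasing and at least $\varphi$. Hence $F(t)=\widehat\varphi(\rho^t\zeta)$ is concave and non-decreasing where $\rho^t\zeta<1$. Write $S(\zeta)=S_1+S_2$, with
\[
S_1=\sum_{k<n}w^kF(k)<0,\qquad S_2=\sum_{k\ge n}w^k\varphi(\rho^k\zeta)\ge0.
\]
Applying Lemma \ref{lem:half} $j$ times gives
\begin{equation}\label{eq:iterate}
\sum_{k<n+j}w^kF(k-j/2)\le S_1\qquad\text{whenever }\rho^{-j/2}\zeta<1.
\end{equation}
We draw two consequences.

\emph{(a) $U(\zeta/\rho)\le L(\zeta/\rho)$.} The mean of $S$ over $[\zeta,\zeta/\rho]$ is $\sum_kw^k\bar\varphi_k$, where $\bar\varphi_k$ is the mean of $\varphi$ over $[\rho^k\zeta,\rho^{k-1}\zeta]$. The midpoint of this interval is at least $\rho^{k-1/2}\zeta$, so Jensen's inequality for $\widehat\varphi$ gives $\bar\varphi_k\le F(k-\frac12)$. Thus the terms with $k\le n$ sum to at most $S_1$, by (\ref{eq:iterate}). For $k>n$ we have $w^k\bar\varphi_k\le w^{k-1}\varphi(\rho^{k-1}\zeta)$, so the other terms sum to at most $S_2$.

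\emph{(b) $S(s)\le S(\zeta)$ for $s\in[\zeta/\rho,1)$.} Choose $j\ge1$ with $\rho^{-j}\zeta\le s<\rho^{-j-1}\zeta$. Since $\varphi(\rho^ks)\le F(k-j)$, the terms of $S(s)$ with $k<n+2j$ sum to at most $S_1$, by (\ref{eq:iterate}) with $2j$ in place of $j$. For $k\ge n+2j$ we have $\rho^ks\le\rho^{k-2j}\zeta\le\kappa$. Hence $w^k\varphi(\rho^ks)\le w^{k-2j}\varphi(\rho^{k-2j}\zeta)$, and the other terms sum to at most $S_2$.

Put $Y=U-L$. By (a) and (b), $Y(1)\le0$. Next consider
\[
Y(s)-\mu Y(\rho s)=\chi(s)-L(s)+\mu L(\rho s).
\]
This is non-positive at $s=\zeta/\rho$ by (a). For larger $s$, its derivative is
\[
\varphi(s)-(1-w)S(\zeta)\le\varphi(\zeta/\rho)-(1-w)S(\zeta)=S(\zeta/\rho)-S(\zeta)\le0.
\]
So $Y(1)\le\mu Y(\rho)$ as well. A convex combination of the two bounds gives $Y(1)\le\alpha Y(\rho)$, which is (\ref{eq:tangent}).

If $U$ were negative somewhere in $[0,\rho]$, there would be $\zeta\in(0,\rho)$ with $U(\zeta)<0$ and $S(\zeta)<0$. Then $L(1)<L(\rho)<0$, contrary to (\ref{eq:tangent}). Hence $U\ge0$ on $[0,\rho]$. In the remaining case $S(\zeta)\ge0$ we therefore have $L(1)\ge L(\rho)\ge0$, and (\ref{eq:tangent}) holds again.

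The derivative of $L/\Lambda$ has constant sign, which is non-negative by (\ref{eq:tangent}). Outside a finite set of $\zeta$, its value at $\zeta$ is $(U/\Lambda)'(\zeta)$.
\end{proof}

\section{Optimal Threshold Policy}
\subsection{Schedules}
Consider a threshold policy which uses process 1 at low values of $z$ and process 0 at high values. Since $B_i$ moves predictions monotonically towards $\xi_i$, its behaviour after the first detection has one of the following forms.

\begin{definition}
For $0\le n\le\infty$, the \textbf{Schedule} $\sigma_n$ acts as follows until the next detection. After a detection of state 0, it uses process 0 for $n$ steps and process 1 thereafter. After a detection of state 1, it uses process 1. Its mirror image is $\sigma_n'$, and $\sigma_\infty'=\sigma_\infty$.
\end{definition}

As the threshold increases, the schedules occur in the order
\[
\sigma_0',\ \sigma_1',\ \sigma_2',\ \dots,\ \sigma_\infty,\ \dots,\ \sigma_2,\ \sigma_1,\ \sigma_0.
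\]

We attach a linear function $\ell$ to each schedule. The contribution of $\ell$ to $f_1(x)$ is $-\ell\big(x(\mathrm{Id}-B_1)^{-1}D_1\big)$, and this matrix is invertible. So for each $\gamma\in\R$ there is exactly one $\ell=\ell_\gamma$ for which
\begin{equation}\label{eq:gamma}
f_1(e_1)=0,\qquad f_1(e_0)=q\gamma.
\end{equation}
Replacing $\ell_0$ by $\ell_\gamma$ adds $q\gamma u$ to $f_1$. Since $c(xD_1)=f_1(x)-f_1(xB_1)$, it adds to $c(y)$ the first coordinate of $\gamma(y-\beta q\,yT)$. Writing $\psi_\gamma$ for the corresponding function (\ref{eq:psi}), we obtain
\begin{equation}\label{eq:shift}
\ell_\gamma(\pi)=\ell_0(\pi)-(1-\beta q)\pi_0\gamma,\qquad\psi_\gamma(x)=\psi_0(x)-(1-q)\gamma u.
\end{equation}
From $e_1D_0=p\,e_1D_1$ and $e_0D_1=q\,e_0D_0$ we also get
\begin{equation}\label{eq:ends}
\psi_\gamma(e_1)=0,\qquad\psi_\gamma(e_0)=-(1-q)\gamma.
\end{equation}

Let $x_k=(u_k,v_k)=e_0B_0^k$. Under $\sigma_n$, consider the expected discounted sum of $c(Z_t)$ from one detection up to, but not including, the next. From $e_1$ it is $f_1(e_1)=0$. From $e_0$ it is
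\[
c(e_0)+f_1(x_1)-\sum_{k=1}^n\psi_\gamma(x_k)=\gamma-\sum_{k=1}^n\psi_\gamma(x_k).
\]
This vanishes exactly when $\gamma$ equals
\begin{equation}\label{eq:gamman}
\gamma_n=\frac{\sum_{k=1}^n\psi_0(x_k)}{1+(1-q)\sum_{k=1}^nu_k}.
\end{equation}
We attach $\ell_{\gamma_n}$ to $\sigma_n$, and use the mirror construction for $\sigma_n'$. The two constructions agree at $n=\infty$, where $\ell$ is characterised by $f_0(e_0)=f_1(e_1)=0$.

\begin{definition}
The \textbf{Cost} of a schedule is $\ell(\pi)$, where $\ell$ is attached to it. A schedule of finite index is \textbf{Locally Optimal} if it costs no more than its neighbours in the list above. The schedule $\sigma_\infty$ is locally optimal if it costs no more than $\sigma_n$ and $\sigma_n'$ for all large $n$.
\end{definition}

When $\beta=1$, the cost is $H_\infty$. Indeed, $c(Z_t)$ has expected sum zero between detections, and the probability of a detection at each step is bounded below. So $\sum_{t<N}\E c(Z_t)$ is bounded, while $\E\ell(Z_t)\to\ell(\pi)$.

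By (\ref{eq:shift}), a lower cost for $\sigma_n$ means a larger $\gamma_n$. By (\ref{eq:gamman}),
\begin{equation}\label{eq:signs}
\gamma_j-\gamma_n\quad\text{has the sign of}\quad\sum_{k=1}^j\psi_{\gamma_n}(x_k)-\sum_{k=1}^n\psi_{\gamma_n}(x_k).
\end{equation}

\subsection{Optimality}
Let $\Lambda_0(x)$ be the first coordinate of $\sum_{t\ge0}xB_0^t$, and let $\Lambda_1(x)$ be the second coordinate of $\sum_{t\ge0}xB_1^t$. These linear functions are positive on non-zero non-negative vectors, and
\begin{equation}\label{eq:Lambda}
\Lambda_0(x)-\Lambda_0(xB_0)=u,\qquad\Lambda_1(x)-\Lambda_1(xB_1)=v.
\end{equation}
The ratio $R=\Delta/\Lambda_0$ depends only on direction, and
\begin{equation}\label{eq:psiR}
\psi(x)=\big(R(xB_0)-R(x)\big)\Lambda_0(xB_0)-R(x)u.
\end{equation}

\begin{lemma}\label{lem:R}
Let $\ell=\ell_\gamma$. Then $R(\zeta_-)=R(\tau)$. There is $\zeta^*\in[\tau,1]$ such that $R$ is strictly decreasing on $[\tau,\zeta^*]$ and strictly increasing on $[\zeta^*,1]$, and $\Delta''>0$ on $(\zeta^*,1)$.
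\end{lemma}
\begin{proof}
The first claim is (\ref{eq:psiR}) at $x=e_1$, using (\ref{eq:ends}). The function $\Lambda_0^2R'$ has derivative $\Lambda_0\Delta''$, so by Proposition \ref{prop:Delta} it strictly decreases and then strictly increases. By the first claim, it is negative somewhere in $(\zeta_-,\tau)$. Any later zero lies in its increasing part, and the remaining claims follow.
\end{proof}

\begin{proposition}\label{prop:finite}
Let $n$ be finite and $\sigma_n$ locally optimal. Then (\ref{eq:bellman}) has a solution with $\ell=\ell_{\gamma_n}$ in which, for some $\theta$, process 1 attains the minimum for $\zeta\le\theta$ and process 0 attains it for $\zeta>\theta$.
\end{proposition}
\begin{proof}
Put $\gamma=\gamma_n$ and $\psi=\psi_\gamma$. Local optimality and (\ref{eq:signs}) give
\begin{equation}\label{eq:local}
\psi(\rho^{n+1})\le0\le\psi(\rho^n).
\end{equation}
For $n=0$, the second inequality comes from (\ref{eq:ends}) and $\gamma_0=0$.

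\emph{Step 1: $\zeta^*>0$.} Otherwise $\Delta''(0)\ge0$, so $\psi''(0)=-(1-\mu\rho^2)\Delta''(0)\le0$. By Proposition \ref{prop:psi}, $\psi$ is strictly concave on $[0,1]$, and (\ref{eq:local}) gives $\psi(0)<0$. By (\ref{eq:psiR}), $R(0)>0$. Thus $R$ is positive and increasing on $[0,1]$. Now (\ref{eq:psiR}) makes $\psi$ negative on all of $[0,1]$, contrary to (\ref{eq:local}).

\emph{Step 2: $R(0)>0$.} Otherwise, for $0<\zeta\le\zeta^*$, (\ref{eq:psiR}) gives
\[
\frac{\psi(\zeta)}{u(\zeta)}>-R(\zeta)>-R(0)=\frac{\psi(0)}{u(0)}\ge0.
\]
So $\zeta^*<\rho^{n+1}$ by (\ref{eq:local}). Comparing values at $0$, $\zeta^*$, $\rho^{n+1}$ and $\rho^n$, we see that $(\psi/u)'$ takes a positive, a negative and a non-negative value, in that order. But $u^2(\psi/u)'$ has derivative $u\psi''$, so it strictly increases and then strictly decreases. This is a contradiction.

\emph{Step 3: the threshold.} By Steps 1 and 2, $R$ is positive and decreasing on $[\tau,0]$. Hence $\psi<0$ there, by (\ref{eq:psiR}). Let $\theta$ be the first positive zero of $\psi$, so that $\theta\le\rho^n$. If $\theta<\rho^{n+1}$, then $\psi'$ would take a positive, a non-positive and a non-negative value, in that order. Proposition \ref{prop:psi} excludes this. Hence
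\[
\psi<0\text{ on }[\tau,\theta),\qquad\rho^{n+1}\le\theta\le\rho^n.
\]
Let $\chi$ be the homogeneous function equal to $\psi$ for $\zeta\ge\theta$ and to zero for $\zeta\le\theta$. Put
\[
U(x)=\sum_{k\ge0}\chi(xB_0^k),\qquad V=f_1-U.
\]
Then $U(x_1)=\sum_{k=1}^n\psi(x_k)=\gamma$. Since $e_0B_1=qx_1$, (\ref{eq:ends}) gives
\begin{equation}\label{eq:top}
U(e_0)=q\gamma=U(e_0B_1).
\end{equation}

\emph{Step 4: verification.} The function $W$ of Lemma \ref{lem:verify} satisfies
\[
W(xD_1)=f_1(x)-U(xB_1),\qquad W(xD_0)=f_1(x)-\psi(x)-U(xB_0).
\]
The first identity, with (\ref{eq:gamma}) and (\ref{eq:top}), gives $W(e_0)=W(e_1)=0$.

Let $x\in\cK$. If $\zeta\le\theta$, then $U$ vanishes at $x$, $xB_0$ and $xB_1$, and $\psi(x)\le0$. So $V(x)=W(xD_1)\le W(xD_0)$.

If $\theta<\zeta\le\rho$, then $V(x)=W(xD_0)$, and we must show that $U(xB_1)\le U(x)$. Take $\varphi=\psi'$ on $[\theta,1)$ and $\varphi=0$ below $\theta$. Since $\psi'(\theta)\ge0$, Proposition \ref{prop:psi} shows that $\varphi$ has the shape required in Proposition \ref{prop:orbit}. Equations (\ref{eq:top}) and (\ref{eq:Lambda}) give
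\[
U(1)=q\mu\,U(\rho),\qquad\Lambda_1(1)=q\mu\,\Lambda_1(\rho).
\]
So $U/\Lambda_1$ is non-negative and non-decreasing on $[0,\rho]$, and it vanishes for $\zeta\le0$. Finally, $xB_1\preceq xB_0\preceq x$ and $\Lambda_1(xB_1)\le\Lambda_1(x)$. Hence $U(xB_1)\le U(x)$.
\end{proof}

\begin{proposition}\label{prop:infinite}
The conclusion of Proposition \ref{prop:finite} also holds when $n=\infty$ and $\sigma_\infty$ is locally optimal.
\end{proposition}
\begin{proof}
Here $f_0(e_0)=f_1(e_1)=0$. By (\ref{eq:signs}) and (\ref{eq:psi}), $\gamma_j-\gamma_\infty$ has the sign of $-\sum_{k>j}\psi(x_k)=\Delta(x_{j+1})$. Letting $j\to\infty$ gives $\Delta(\xi_0)\le0$. By mirror symmetry, $\Delta(\xi_1)\ge0$.

Thus $R(\xi_1)\ge0\ge R(\xi_0)$, so $\xi_1\prec x(\zeta^*)$ in Lemma \ref{lem:R}. It follows that $R(\zeta_-)=R(\tau)>R(\xi_1)\ge0$, that is, $\Delta(e_1)>0$. By mirror symmetry, $\Delta(e_0)<0$, so $R<0$ on $[\zeta^*,1]$. Therefore $\Delta$ has exactly one zero $\theta$ in $[\tau,1]$. It is positive before $\theta$ and negative after, and $\xi_1\preceq x(\theta)\preceq\xi_0$.

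Put $V=\min(f_0,f_1)$. Then $W(e_i)=f_i(e_i)=0$. Let $x\in\cK$ have $\zeta\le\theta$. Since $xB_1\preceq x(\theta)$, we have $W(xD_1)=f_1(x)=V(x)$. Also
\[
W(xD_0)=\min\big(f_0(x),\,f_1(x)-\psi(x)\big).
\]
Now $x\preceq xB_0$, and $R$ decreases on $[\tau,\theta]$ and is negative afterwards. So $R(xB_0)\le R(x)$ and $R(x)\ge0$, and (\ref{eq:psiR}) gives $\psi(x)\le0$. Hence $W(xD_0)\ge V(x)$. The case $\zeta\ge\theta$ is the mirror image.
\end{proof}

\begin{theorem}\label{thm:main}
In the special case with $a+b>1$, the following hold for every initial information state.
\begin{enumerate}
\item A threshold policy minimises $H_\infty$ among general policies. For every $N$, it minimises $\sum_{t<N}\E H(Z_t)$ up to an additive constant independent of $N$.
\item For each $\beta\in(0,1)$, a threshold policy minimises $J_\beta$ among general policies.
\item Every schedule which is locally optimal for $H_\infty$ minimises $H_\infty$ among general policies.
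\end{enumerate}
The policies in 1 and 2 use process 1 below the threshold and process 0 above it, and do not depend on the initial information state.
\end{theorem}
\begin{proof}
By (\ref{eq:gamman}) and its mirror image, the costs of $\sigma_n$ and $\sigma_n'$ converge to that of $\sigma_\infty$. So some schedule has least cost, and it is locally optimal. For any locally optimal schedule, Proposition \ref{prop:finite}, its mirror image or Proposition \ref{prop:infinite} solves (\ref{eq:bellman}) with the attached $\ell$. The minimiser is a threshold rule in the prediction $Z_tT$, which is an increasing function of $Z_t$. Lemma \ref{lem:verify} gives all three statements.
\end{proof}

This gives an explicit rule. Compute the ratios (\ref{eq:gamman}) and their mirror images $\gamma_n'$. If there is a first $n$ with $\gamma_{n+1}\le\gamma_n$, then $\sigma_n$ is optimal, and likewise for $\gamma_n'$ and $\sigma_n'$. If both sequences increase strictly, then $\sigma_\infty$ is optimal.

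\begin{remark}
The theorem also holds with $H(z)$ replaced by the mean-square error $z(1-z)$. Only Propositions \ref{prop:Delta} and \ref{prop:psi} use the form of $h$. For $h=uv/(u+v)$, the second derivative of $h(x(\zeta)A)$ is a negative multiple of $(1-\omega_A\zeta)^{-3}$, where the coordinates of $(r+\omega_A\xi_0)A$ sum to zero. Let $\omega_p>0$ correspond to $\lambda=p$. For $A=B_0^tD_0$ we have $\omega_A=\rho^t\omega_p$. For $A=B_1^tD_1$ we have $\omega_A>\omega_p$, since $u_t^1<v_t^1$ whenever $\lambda<1/q$. Thus $\widehat E(\omega)\,d\omega$ is replaced by a signed measure on $(0,1)$ which is positive up to $\omega_p$ and negative beyond it. Both proofs then apply, with $\Theta=0$.
\end{remark}

\section{General Observation Processes}\label{sec:general}
We now allow arbitrary $2\times2$ observation matrices. The greedy policy minimises the expected entropy after the next observation.

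\begin{proposition}\label{prop:greedy}
For any two-state chain and any two binary observation processes, the greedy policy is a threshold policy, with ties broken suitably.
\end{proposition}
\begin{proof}
Let $s$ be the predicted probability of state 0, which is affine in $z$. Let $L_i(s)$ be the probability of output 0 under process $i$, which is affine in $s$. The expected posterior entropy is $H(s)-H(L_i(s))$ plus an affine function. The difference $d(s)$ between the two processes vanishes at 0 and 1, and
\[
d''=\frac{(L_0')^2}{L_0(1-L_0)}-\frac{(L_1')^2}{L_1(1-L_1)}.
\]
If some $L_i$ is constant, its term is absent and $d$ has constant sign. Otherwise $d''=1/Q_0-1/Q_1$, where the $Q_i$ are quadratics with leading coefficient $-1$, positive on $(0,1)$. So $d''$ has the sign of the affine function $Q_1-Q_0$. By Rolle's theorem, $d$ is identically zero or has at most one zero in $(0,1)$.
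\end{proof}

The corresponding statement for the optimal policy is false.

\begin{theorem}\label{thm:counter}
There are $a,b\in(0,1)$ with $a+b>1$, two binary observation processes and a policy $I_{t+1}=g^*(Z_t)$ such that
\[
H_\infty(g^*)<\inf\{H_\infty(g):g\text{ is a threshold policy}\}.
\]
\end{theorem}
\begin{proof}
Take $b=\frac9{10}$ and $q=\frac12$, and keep $M^{(1)}$. Replace process 0 by a slightly more sensitive version of process 1 which has rare false alarms:
\[
M^{(0)}=\begin{bmatrix}1-q'&q'\\s&1-s\end{bmatrix},\qquad q'=q(1-\kappa\epsilon),\qquad\epsilon=s\log(1/s).
\]
We choose $a$ first, then $\kappa$, and finally a small $s>0$.

\emph{Comparison with process 1.} Take $\beta=1$, $\ell=\ell_0$ and $A=TD_1$, and let $W(y)=c(y)+f_1(yT)$. Then $W(e_0)=W(e_1)=0$, so for $y=(u,v)$,
\[
W(y)=\sum_{t\ge0}\big(h(yA^t)-uh(e_0A^t)-vh(e_1A^t)\big).
\]
The calculation in Lemma \ref{lem:verify} shows that, under any policy,
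\begin{equation}\label{eq:regret}
\sum_{t<N}\E H(Z_t)=N\ell(\pi)+\sum_{t<N}\E\big[G_s(Z_tT)\mathbf 1_{\{I_{t+1}=0\}}\big]+O(1),
\end{equation}
where
\[
G_s(u,v)=W\big(q'u,(1-s)v\big)+W\big((1-q')u,sv\big)-W(qu,v).
\]
The function $W-h$ is continuously differentiable up to the axes and vanishes on them. So the middle term is $\epsilon v+O(s)$. Let $\Phi(u,v)=(u/v)\,\partial_uW(u,v)$, which depends only on direction. As $s\to0$, uniformly in $z$ and with $(u,v)=(z,1-z)T$,
\[
\epsilon^{-1}G_s(u,v)\longrightarrow\Gamma(z):=v\big(1-\kappa\,\Phi(qu,v)\big).
\]

\emph{The sign of $\Gamma$.} Let $y_k=e_0A^k$, and let $z_k$ be the corresponding information state. Then $1=z_0>z_1>\cdots$, and the directions of $y_k$ converge to the Perron direction $y_\infty$ of $A$. The sign of $\Gamma(z_k)$ is that of $1-\kappa\Phi(y_{k+1})$. Differentiating the series for $W$ gives
\[
\Phi(y)=\frac uv\sum_{t\ge0}|e_0A^t|\,\mathrm{KL}\big(e_0A^t\,\big\|\,yA^t\big),
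\]
where KL is the relative entropy of the normalised vectors. Since $yA^t\ge u\,e_0A^t$ coordinatewise, this relative entropy is at most $\log\big(1+v|e_1A^t|/(u|e_0A^t|)\big)$. The $t$th term of $\Phi$ is thus at most $|e_1A^t|\le0.95^t$ when $a\ge\frac1{10}$. We may therefore let $a\to1$ term by term.

For fixed $k$, the ratio $v/u$ of $y_k$ is $(1-a)(n_k+o(1))$, where $n_0=0$ and $n_{k+1}=(bn_k+1)/q$. Also $n_{k+t}=n_t+(b/q)^tn_k$ and $|e_0A^t|\to q^t$. For $k\ge1$ this gives
\[
\lim_{a\to1}\Phi(y_k)=1+\sum_{t\ge1}b^t\Big(1-\frac{\log(1+d_{t,k})}{d_{t,k}}\Big),\qquad d_{t,k}=\frac{(b/q)^tn_k}{n_t}.
\]
This limit exceeds 1 and is strictly increasing in $k$. On the other hand, the ratio $u/v$ of $y_\infty$ tends to $q(1-b)/(b-q)=\frac18$, so
\[
\lim_{a\to1}\Phi(y_\infty)=\tfrac18\sum_{t\ge0}q^t\log9=\tfrac14\log9<1.
\]
Fix $a$ close to 1, and then $K\ge2$ large, so that $\Phi(y_2)>\max\{\Phi(y_1),\Phi(y_{K+1})\}$. Choose $1/\kappa$ strictly between the two sides. Then
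\[
\Gamma(z_0)>0,\qquad\Gamma(z_1)<0,\qquad\Gamma(z_K)>0.
\]

\emph{Threshold policies lose.} Let $g^*$ use process 0 exactly where $\Gamma<0$. Choose disjoint interval neighbourhoods of $z_0$, $z_1$ and $z_K$ in $[0,1]$ on which $|\Gamma|\ge\delta>0$. A threshold policy which uses process 0 anywhere in the middle interval uses it throughout one of the other two. So every threshold policy differs from $g^*$ throughout at least one of the three.

Consider the event that the last $k+1$ outputs at time $t$ are a 0 followed by $k$ 1s. Both observation matrices tend to $M^{(1)}$ as $s\to0$, and predictions are bounded away from 0 and 1. Hence, on this event, $Z_t\to z_k$ uniformly over histories and policies. As $t\to\infty$ and $s\to0$, the probability of the event tends to $w_k=\pi_0(1-q)|y_k|>0$, uniformly over policies. The $w_k$ form the stationary law of the time since the last detection under process 1, so they sum to 1.

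For any policy $g$ we have $\Gamma\mathbf 1_{\{g=0\}}=\min(\Gamma,0)+|\Gamma|\mathbf 1_{\{g\ne g^*\}}$. Put $C=\sum_kw_k\min(\Gamma(z_k),0)$. Then (\ref{eq:regret}) gives, uniformly over threshold policies $g$,
\begin{align*}
H_\infty(g^*)&=\ell(\pi)+\epsilon\big(C+o(1)\big),\\
H_\infty(g)&\ge\ell(\pi)+\epsilon\big(C+\delta\min\{w_0,w_1,w_K\}+o(1)\big).
\end{align*}
Any sufficiently small $s$ proves the theorem.
\end{proof}

\section{Conclusion and Future Work}
For positively autocorrelated chains, Theorem \ref{thm:main} proves the threshold conjecture of \cite{zhao} and reduces the optimisation to finding the first descent of an explicit sequence. Theorem \ref{thm:counter} shows that the conclusion does not extend to all binary observation processes, although the greedy policy keeps its threshold form.

Two questions from \cite{zhao} about optimal policies remain open.
\begin{itemize}
\item Threshold optimality when $a+b<1$. The transition matrix then reverses the order of information states, and our comparison of signed orbits does not apply.
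\item Unimodality of the limiting entropy around the whole circle of threshold policies. We have proved that local minima are global along the arc with the optimal orientation, but have not studied the opposite orientation.
\end{itemize}

\end{document}
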